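# Discovering Causal Models with Mutual Instruments: Confounders, Cycles, and Polynomial-Time Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that large linear Gaussian systems with feedback and unmeasured confounding can be learned from observational data in polynomial time and from polynomially many samples. The method returns the directed graph itself, together with its coefficients and error covariances. It needs no experiments, known instruments, or known exclusion restrictions. The guarantee covers an explicit class containing almost every bounded-degree directed graph in which each variable has at least three causes and two effects. It holds with high probability under a small random perturbation of the parameters of a stable system. Confounding may affect 99% of all pairs of variables, in which case the graph implies no conditional independence at all. The key result is that a bounded number of sparse, mutually uncorrelated residuals must be true structural errors, so that each is a valid instrument for the equations of the others. As a consequence, the validity of an external instrument can be confirmed as well as refuted.

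**Keywords:** causal discovery • networks-graphs: theory • simultaneous equations • instrumental variables • smoothed analysis

## 1. Introduction

Prices, production decisions, and the behavior of peers are determined jointly, and they respond to common causes that the analyst does not see. The classical way to estimate such a system is to declare which variables are absent from each equation and which may serve as instruments. Those declarations are usually the most contested part of a study. Causal discovery aims to replace them with evidence.

Eberhardt et al. (2024) pursue this aim for models with both cycles and confounders. They use integer programming to fit a graph to the conditional independences in the data, and then ask whether that fit can accommodate a proposed instrument. Their work leaves three obstacles. The search has no polynomial bound, it identifies the graph only up to Markov equivalence, and the instrument test cannot confirm validity. The second obstacle can be complete: if the directed graph is strongly connected and the confounding graph is connected, there is no independence to use.

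Our main contribution is to remove all three obstacles for typical sparse feedback systems. We search for a *panel*: a bounded number of short linear combinations of disjoint sets of variables that are uncorrelated with one another. Structural errors that are mutually unconfounded form a panel. We prove the converse, which is that every member of a panel is a structural error, subject to a side condition that the algorithm can check. Nothing is assumed valid at the outset, and the converse holds for every pattern of confounding.

The converse also survives sampling error of inverse-polynomial size. This gives our main result, Theorem 1: all parent sets, coefficients, and error covariances can be recovered with polynomial resources. To our knowledge, it is the first such guarantee for linear Gaussian models with cycles, confounders, and unknown unequal error variances. The contribution is theoretical, and the polynomials have large degree.

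Section 2 gives background and discusses earlier work. Section 3 describes the model class and the guarantee for panels. Section 4 contains the algorithm and the main theorem, Section 5 treats instrument validity, and Section 6 concludes. Proofs are in the electronic companion.

## 2. Linear Causal Models

### 2.1. Cyclic Models with Latent Confounding

Let $\mathcal G$ be a directed mixed graph on a set $V$ of $n$ nodes, without self-loops. A pair of nodes may carry directed edges both ways as well as a bidirected edge. Write $d_v$ for the number of parents of $v$. The *family* $F(v)$ consists of $v$ and its parents, and $F(R)=\bigcup_{v\in R}F(v)$. The observed vector satisfies
$$x=Bx+\epsilon,\qquad \epsilon\sim N(0,\Omega).$$
Here $B_{vw}=0$ unless $w\to v$, and for $v\ne w$ we have $\Omega_{vw}=0$ unless $v\leftrightarrow w$. Put
$$A=\mathrm{Id}-B,\qquad C=A^{-1},\qquad \Sigma=\operatorname{Cov}(x)=C\Omega C^\top .$$
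Row $a_v$ of $A$ is the structural equation of $v$. It is supported on $F(v)$, and $a_v^\top x=\epsilon_v$. Throughout, $\|\cdot\|$ denotes the largest absolute entry.

### 2.2. Residuals as Instruments

If $v$ and $w$ are unconfounded, then $a_w^\top\Sigma a_v=0$. Once the equation of $w$ is known, its residual is therefore an instrument for the equation of $v$. This interpretation of covariance restrictions is due to Hausman and Taylor (1983). It also underlies the half-trek criterion of Foygel et al. (2012) and the auxiliary variables of Chen et al. (2016). Using surplus instruments to check a specification goes back to Sargan (1958). In these works the graph or the restrictions are supplied by the analyst. Here they are unknown.

### 2.3. Existing Approaches to Discovery

Constraint-based methods for cyclic models include those of Richardson (1996), Hyttinen et al. (2014), Mooij and Claassen (2020), and Eberhardt et al. (2024). Their target is the Markov equivalence class or its invariant features.

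A second group uses the whole Gaussian covariance matrix and is closest to our work. Ghassami et al. (2020) allow cycles without confounders. Améndola et al. (2020) allow both, with at most one edge per pair, and search greedily. Khorasani et al. (2026) develop a differentiable method whose target is the covariance family of a cyclic graph with latent variables. For acyclic graphs with at most one edge per pair, Asiaee et al. (2026) show that sparsest representations generically identify an algebraic equivalence class. Their statistical guarantees concern global minimizers in fixed dimension. We know of no polynomial time and sample guarantee for these methods.

A third group obtains stronger conclusions from additional information. Examples are experiments (Hyttinen et al. 2012), several environments (Rothenhäusler et al. 2015), and non-Gaussian errors (Lacerda et al. 2008, Dai et al. 2026, Oh et al. 2026). Silva and Shimizu (2017) search for instruments among observed variables in acyclic models, using rank constraints and non-Gaussianity. We use only the second moments of one distribution.

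## 3. Panel-Based Model for Causal Discovery

### 3.1. Model Formulation

Fix an integer $d\ge3$ and constants $h>0$, $0<\rho<1$, and $\kappa\ge1$. "Bounded" and $O(\cdot)$ allow dependence on these four constants, and $n$ is assumed large in terms of them.

**Assumption 1 (Sparse Feedback).** *The directed edges satisfy the following.*

(i) *Each node has between $3$ and $d$ parents, and between $2$ and $d$ children.*

(ii) *No set of at most $h\log n$ nodes spans more edges than it has nodes.*

(iii) *At least $h\min\{|U|,n-|U|\}$ edges enter each set $U\subseteq V$ from outside.*

Conditions (ii) and (iii) say that the graph is locally close to a tree and has no bottleneck.

**Assumption 2 (Perturbed Parameters).** *The edge coefficients are independent, have densities at most $\kappa$, and always satisfy $\sum_w|B_{vw}|\le\rho$ for each $v$. Further, $\Omega=\Omega^0+\operatorname{diag}(\omega)$, where $\Omega^0$ is positive semidefinite and $\|\Omega^0\|\le1$. The variables $\omega_v\in[0,1]$ have densities at most $n^\kappa$ and are independent of each other and of $(B,\Omega^0)$.*

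This is a smoothed model in the sense of Spielman and Teng (2004). For example, start with any coefficients whose absolute row sums are bounded away from one from below, and any normalized error covariance. Then perturb each coefficient by a small constant amount and each error variance by an inverse-polynomial amount. The confounding covariances are not perturbed, and an adversary may choose them after seeing $B$. The row-sum bound ensures stability and determines which variable an equation is solved for.

**Assumption 3 (Some Unconfounded Pairs).** *Each node $v$ belongs to a set $R$ of $13d_v$ nodes, each with $d_v$ parents, such that no bidirected edge joins two nodes of $R$ and no family meets the families of two nodes of $R$.*

A requirement of this order is unavoidable. Suppose $v$ is unconfounded with fewer than $d_v$ nodes. Then some nonzero combination of its parents is uncorrelated with the errors of all those nodes. Adding a small multiple of that combination to $a_v$ yields different coefficients with the same graph and the same $\Sigma$.

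The graphical assumptions hold in typical cases.

**Proposition 1.**

(i) *There is $h=h(d)>0$ such that, for any in- and out-degree sequences with equal sums obeying Assumption 1(i), a uniformly random directed graph with those degrees satisfies Assumption 1 with probability $1-o(1)$.*

(ii) *Suppose Assumption 1(i) holds and each in-degree that occurs is shared by at least $\varphi n$ nodes, for a fixed $\varphi>0$. For large $n$, Assumption 3 holds for every bidirected graph of maximum degree at most $\varphi n/(14d)$. It also holds with probability $1-o(1)$ if pairs are confounded independently with any probability $q\le1-n^{-1/(100d^2)}$.*

Conditional independence can be entirely uninformative about these graphs.

**Proposition 2.** *If Assumption 1 holds and the bidirected graph is connected, then $\mathcal G$ has no d-separation. This remains true after adding a node $z$ with at least one directed edge into $V$.*

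All such graphs on $V$ are thus Markov equivalent. Given perfect independence tests, each attains zero loss in the program of Eberhardt et al. (2024), whichever of them generated the data.

### 3.2. Discovery Guarantee

**Definition 1 (Panel).** Let $3\le k\le d$ and $\delta\ge0$. A *$(k,\delta)$-panel* for $\Sigma$ consists of $m=13k$ pairwise disjoint sets $T_i\subseteq V$ of size $k+1$, marked nodes $t_i\in T_i$, and vectors $u_i$ supported on $T_i$, such that
$$u_i(t_i)=1,\qquad \|u_i\|\le1,\qquad |u_i^\top\Sigma u_{i'}|\le\delta\quad(i\ne i').\tag{1}$$
We call the $u_i$ its *members*. A set $S$ is *$k$-clean* if $|S\cap F(w)|\le2$ whenever $d_w<k$. The panel is *clean* if $\bigcup_iT_i$ is $k$-clean.

Each member is a proposed equation for $t_i$ with $k$ regressors. Cleanliness prevents a member from being assembled out of shorter equations. It is automatic when no node has fewer than $k$ parents.

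**Proposition 3 (Panels Are Structural).** *Suppose Assumptions 1 and 2 hold.*

(i) *With probability one, every clean $(k,0)$-panel has $T_i=F(t_i)$ and $u_i=a_{t_i}$ for all $i$.*

(ii) *For each $c>0$ there is a constant $K$ such that, with probability at least $1-n^{-c}$, every clean $(k,n^{-K})$-panel has $T_i=F(t_i)$ and $\|u_i-a_{t_i}\|\le n^{-c}$ for all $i$.*

A panel has $km$ free coefficients and obeys $\binom m2$ conditions, so it is overidentified. That count is not a proof, because $\Sigma$ is highly structured and true panels pass the same test.

The proof splits each member into nearby structural equations and a remainder. Expansion supplies distant shocks whose variances move the covariances of independent remainders separately. Few remainders can therefore be independent. This leaves the panel with too little freedom to hide even one false member.

The polynomial bound requires a further idea. Feedback makes each relevant determinant depend on the whole graph. However, its nonvanishing is witnessed by a subgraph with $O(\log n)$ nodes, and only $O(\log n)$ coefficients are needed to disconnect that subgraph from its other causes. We use the randomness of those coefficients alone.

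## 4. Panel Search Algorithm

### 4.1. Preliminaries

We process equations in order of length, so that cleanliness can be checked against families already found. For fixed sets and marked nodes, (1) is a system of quadratic inequalities in $O(d^2)$ unknowns. With a fixed number of unknowns and inequalities, such a system can be decided, and a solution approximated, in time polynomial in the input and output bit lengths (Basu et al. 2006).

### 4.2. Algorithm Summary and Main Result

**Algorithm 1** (PanelSearch)

**Input:** Sample covariance $\hat\Sigma$, degree bound $d$, tolerance $\delta$.
**Output:** Families $\hat F(v)$ and matrices $\hat B,\hat\Omega$.

1. **for** $k=3,\dots,d$:
   - 1.1. List all choices of $13k$ disjoint marked sets of size $k+1$ whose union meets each family recorded in earlier rounds in at most two nodes.
   - 1.2. For each choice, decide whether it carries a $(k,\delta/2)$-panel for $\hat\Sigma$.
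   - 1.3. If it does, compute one and record $\hat F(t_i)=T_i$ and $\hat a_{t_i}=u_i$ for every $i$.
2. Let $\hat A$ have rows $\hat a_v$. Return the families, $\hat B=\mathrm{Id}-\hat A$, and $\hat\Omega=\hat A\hat\Sigma\hat A^\top$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $c>0$. There is $K=K(d,h,\rho,\kappa,c)$ with the following property for all large $n$. Run PanelSearch with $\delta=n^{-K}$ on $N=\lceil n^{2K+c+3}\rceil$ independent observations. Once $\hat\Sigma$ is formed, the running time is $n^{O(d^2)}$. With probability at least $1-n^{-c}$ over the parameters and the sample:*

(i) *$\hat F(v)=F(v)$ for every $v$, so the directed graph is recovered exactly;*

(ii) *$\|\hat B-B\|\le n^{-c}$ and $\|\hat\Omega-\Omega\|\le n^{-c}$.*

*Given $\Sigma$ itself, $\delta=0$, and exact computation, the algorithm returns $(B,\Omega)$ with probability one.*

By (ii), declaring $v\leftrightarrow w$ when $|\hat\Omega_{vw}|>n^{-c}$ produces no false bidirected edge. It finds every confounded pair whose error covariance exceeds $2n^{-c}$ in magnitude, including pairs that are also joined by a directed edge.

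## 5. Confirming the Validity of an Instrumental Variable

### 5.1. Estimating the Violation

Let $z$ be a further observed variable, centered and jointly Gaussian with $x$, with variance at most one. Any direct effect of $z$ on $v$ is counted as part of $\epsilon_v$, and our assumptions refer to these combined errors. The exclusion and exogeneity requirement for using $z$ in the equation of $v$ is
$$\psi_v:=\operatorname{Cov}(z,\epsilon_v)=0.$$
This is the usual condition for an equation with several endogenous regressors. Eberhardt et al. (2024) use its graphical counterpart for a single treatment.

In the setting of Proposition 2, the graph in which $z$ points only to a parent of $v$ is Markov equivalent to the graph in which it also points to $v$. Independence tests therefore cannot separate the valid case from the invalid one. The recovered equations can.

**Corollary 1.** *In Theorem 1, $K$ can be chosen so that, with probability at least $1-n^{-c}$, the estimates $\hat\psi_v=\hat a_v^\top\widehat{\operatorname{Cov}}(x,z)$ satisfy $|\hat\psi_v-\psi_v|\le n^{-c}$ for all $v$.*

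A large estimate refutes the instrument, and a small one bounds its violation. No other candidate instrument has to be valid.

### 5.2. Discussion

The results have limitations. The exponents and the required size of $n$ are far from practical, and we report no experiments. Assumption 1 describes the variables inside a large feedback system. External variables must be designated as such, and small models like the six-variable studies of Eberhardt et al. (2024) are not covered. Assumption 3 excludes a latent factor that affects every variable. Linearity is essential. Gaussianity is not, since it enters the proofs only through bounded fourth moments.

## 6. Conclusion

Feedback and confounding together can remove every conditional independence from a causal model. In typical sparse linear systems, they leave enough information in the covariance matrix to recover the model with polynomial resources. That information lies in small groups of residuals that serve as instruments for one another.

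Two directions remain open. One is to replace enumeration by a guided search for panels, perhaps along the lines of the edge generation scheme of Eberhardt et al. (2024). The other is to determine which equations can be certified when some variables have few causes or lie outside the feedback system.

---

# E-companion

## EC.1. Frames and Paths

The *loadings* of a vector $u$ are $\lambda(u)=C^\top u$. Thus $u=\sum_v\lambda_v(u)a_v$, and
$$u^\top\Sigma u'=\lambda(u)^\top\Omega^0\lambda(u')+\sum_v\omega_v\lambda_v(u)\lambda_v(u').\tag{EC.1}$$
Every principal submatrix of $A$ has an inverse with absolute row sums at most $1/(1-\rho)$. Hence $C$ and $\Sigma$ have bounded entries. For every node set $H$, the Schur complement
$$(C_{HH})^{-1}=A_{HH}-A_{HH^c}(A_{H^cH^c})^{-1}A_{H^cH}\tag{EC.2}$$
has bounded absolute row sums.

**Definition EC.1 (Frame).** A *frame* for $S$ is a pair $(I,J)$ of disjoint node sets with $S\cup F(I)\subseteq I\cup J$. It is *bounded* if $|I\cup J|$ is bounded.

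Because $A_{II}$ is invertible, each $u$ supported on $S$ is uniquely a combination of the rows $a_v$, $v\in I$, plus a *remainder* $\bar u$ supported on $J$. The remainder satisfies
$$\lambda_v(u)=\sum_{j\in J}\bar u(j)C_{jv}\qquad(v\notin I).\tag{EC.3}$$
Let $L$ be the space of vectors supported on $S$ with $\bar u=0$.

**Lemma EC.1.** *Almost surely, for every $k$-clean set $S$ with a bounded frame:*

(i) *$\dim L\le|S|/k$;*

(ii) *each nonzero vector of $L$ with at most $k+1$ nonzero entries is a multiple of a row $a_v$ with $d_v=k$.*

*Proof.* Different nonzero terms in the expansion of a minor of $A$ are different monomials. Almost surely, therefore, the rank of each submatrix is the size of a maximum matching in its support.

Let $L'\subseteq L$ be a nonzero subspace supported on $S'\subseteq S$. Let $R\subseteq I$ be the nodes at which some vector of $L'$ has a nonzero loading. We first show that
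$$|S'\cap F(R)|\ge\sum_{v\in R}(d_v-1)+\dim L'.\tag{EC.4}$$
Put $Z=F(R)\setminus S'$. We claim the columns of $A_{RZ}$ are independent. Otherwise take a minimal dependent set $Z'$, which has rank $|Z'|-1$. By Hall's theorem and minimality, the nonempty set $R'\subseteq R$ of rows meeting $Z'$ has at most $|Z'|-1$ elements. The rows of $A_{R'Z'}$ are then independent. Vectors of $L'$ vanish on $Z'$, so their loadings vanish on $R'$, contrary to the definition of $R$.

It follows that $\dim L'\le|R|-|Z|$. Assumption 1(ii) gives $|F(R)|\ge\sum_{v\in R}d_v$, and (EC.4) follows.

Call $v$ *large* if $d_v\ge k$. Every nonzero vector of $L$ loads on a large node. If one did not, (EC.4) for its span would give $|S\cap F(R)|\ge2|R|+1$, contradicting cleanliness. Thus the loadings on large nodes determine a vector of $L$. Taking $L'=L$, the set $R$ contains at least $\dim L$ large nodes, and (EC.4) gives (i).

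For (ii), apply (EC.4) to the span and support of the vector. This gives $k+1\ge(k-1)+2(|R|-1)+1$, so $R$ is a single large node. Its family has at most $k+1$ elements. □

The next lemma uses greedy routing in an expander, in the spirit of Peleg and Upfal (1989). A single node counts as a path.

**Lemma EC.2.** *Every nonempty $S$ with $|S|\le13d(d+1)$ has a bounded frame $(I,J)$ with the following property. There is an acyclic subgraph $H$ with $O(\log n)$ nodes that contains, for each unordered pair $j,l\in J$ (possibly equal), a node $v_{jl}\notin I$. In $H$, this node has exactly one directed path to each element of $\{j,l\}$ and none to the rest of $J$.*

*Proof.* We first build the frame and then route the paths.

*Step 1.* Let $s=|S|$. The *depth* of a node is the length of a shortest directed path from it to $S$. For each node of positive depth, select one edge to a node of depth one less. Say that $w$ is *above* $v$ if selected edges lead from $w$ to $v$.

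Put $\tau=\lfloor h\log n/(4s+4)\rfloor$. An unselected edge is *surplus* if its head has depth at most $\tau$. There are at most $s$ surplus edges. Indeed, take $s+1$ of them together with the selected paths from their endpoints to $S$. They cover a set $M$ of at most $2(s+1)(\tau+2)\le h\log n$ nodes, which spans at least $(|M|-s)+(s+1)$ edges. This violates Assumption 1(ii).

By the pigeonhole principle, there is $\tau_0\le s(s+1)$ such that no surplus edge has its head at a depth in $[\tau_0,\tau_0+s]$. Let $I$ be the nodes of depth less than $\tau_0$, and $J$ those of depth $\tau_0$. This is a bounded frame.

A node of depth at most $\tau$ that heads no surplus edge has at least three nodes directly above it. Each $j\in J$ therefore has at least $3^s>s$ nodes above it at depth $\tau_0+s$. Choose one with no surplus head at or above it. Above that node, at depth $\tau_1=\tau_0+s+|J|$, choose distinct *ports* $p_{jl}$ for $l\in J\setminus\{j\}$.

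*Step 2.* Put $\tau_2=\tau_1+\lceil2\log_3\log n\rceil$. The set $Y_0$ of nodes of depth at most $\tau_2$ has size $(\log n)^{O(1)}$. Process the unordered pairs $j\ne l$ in turn, adding $O(\log n)$ nodes for each. Let $Y$ be the union of $Y_0$ and the paths already built.

There are at least $(\log n)^2$ nodes above $p_{jl}$ at depth $\tau_2$. One of them, $q$, has no earlier path at or above it. Let $M_t$ be the nodes outside $Y$ that reach $q$ in at most $t$ steps without meeting $Y$ before $q$. Then $|M_\tau|\ge3^{\tau-\tau_2}$, which is at least a positive power of $n$. While $t\ge\tau$ and $|M_t|\le n/2$, Assumption 1(iii) gives
$$|M_{t+1}|\ge(1+h/d)|M_t|-|Y|\ge(1+h/(2d))|M_t|.$$
Hence $|M_t|>n/2$ for some $t=O(\log n)$. The same holds for a node $q'$ above $p_{lj}$, and the two sets intersect.

Choose a common node $v_{jl}$ and such paths from it to $q$ and $q'$, with minimum total length. The two paths share only $v_{jl}$. Continue them along selected edges to their ports. They avoid earlier paths, which enter $Y_0$ only at or above other ports.

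Finally, add the selected paths from all ports to $J$, and put $v_{jj}=j$. In the resulting graph $H$, nodes of $J$ have no outgoing edge, and branching occurs only at the sources $v_{jl}$ with $j\ne l$. The stated property follows. □

**Lemma EC.3.** *Let $3\le k\le d$, $|T|=k+1$, and $|Z|=2k+1$. Then $T$ has a bounded frame $(I,J)$ with $I\cap Z=\emptyset$ such that some $Z'\subseteq Z$ of size $|J|$ is joined to $J$ by $|J|$ node-disjoint directed paths. Their union $H$ can be chosen to have $O(\log n)$ nodes.*

*Proof.* We find the paths and then shorten them.

*Step 1.* If there are $k+1$ disjoint paths from $Z$ to $T$, take $(I,J)=(\emptyset,T)$. Otherwise Menger's theorem gives a set $J$ of at most $k$ nodes meeting all paths from $Z$ to $T$, and $|J|$ disjoint paths from $Z$ to $J$. Let $I$ be the nodes that reach $T$ while avoiding $J$. Then $(I,J)$ is a frame for $T$, and $I\cap Z=\emptyset$.

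At most $dk$ edges enter $I$, so $I$ or its complement has at most $dk/h$ nodes. Suppose the complement does, and write it as the disjoint union $W\cup J$. All children of $W$ lie in $W\cup J$, so Assumption 1(i)–(ii) gives $2|W|\le|W|+|J|$. Then $|Z|\le|W|+|J|\le2k$, a contradiction. Thus the frame is bounded.

*Step 2.* We use short augmenting paths, as in Motwani (1994). Let $Z'$ be the starting nodes of the paths. Form a bipartite graph between equations $V\setminus Z'$ and variables $V\setminus J$, joining equation $v$ to $F(v)\setminus J$. It has a perfect matching: match each noninitial path node to its predecessor, and each node off the paths to itself.

Start instead from the identity matching on $V\setminus(Z'\cup J)$, which needs at most $k+1$ augmentations. At any stage, let $R_t$ be the equations reached from one unmatched equation by alternating paths with at most $2t$ edges. Until an unmatched variable is reached, Hall's condition and Assumption 1(iii) give
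$$|R_{t+1}|=1+|F(R_t)\setminus J|\ge|R_t|+\max\Big\{1,\ \tfrac hd\min(|R_t|,n-|R_t|)-k\Big\}.$$
This can continue for only $O(\log n)$ rounds. We therefore obtain a perfect matching that differs from the identity in $O(\log n)$ places.

From each node of $Z'$, move repeatedly from the current variable to the node of its matched equation, stopping in $J$. These are disjoint directed paths, and they use only nonidentity pairs. □

## EC.2. Probability Estimates

Fix one outcome of Lemmas EC.2 and EC.3 for each input, depending only on the graph. Let $s_*$ bound the sizes of all these frames. Consider the following $n^{O(1)}$ determinants:

(a) the minors of $A$ of order at most $s_*$ that are not identically zero;

(b) for each outcome of Lemma EC.2, the determinant of the matrix with entries $C_{r,v_{jl}}C_{r',v_{jl}}$, whose rows $\{r,r'\}$ and columns $\{j,l\}$ are unordered pairs from $J$ with repetition;

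(c) for each outcome of Lemma EC.3, $\det C_{JZ'}$.

Let $\Lambda$ be the maximum of $n$ and the reciprocals of their absolute values.

**Lemma EC.4.** *Almost surely $\Lambda<\infty$. For each $c>0$ there is a constant $K_0$ such that $\Pr(\Lambda>n^{K_0})\le n^{-c}$.*

*Proof.* We bound a fractional moment one variable at a time, a device familiar from Aizenman and Molchanov (1993).

*Step 1.* Let $t\in[-1,1]$ have density at most $\kappa$, let $t^0\in\{0,1\}$, and let $g\ne0$ be a polynomial of degree at most $D$ with complex roots $\zeta_i$. Then
$$|g(t^0)/g(t)|\le\prod_i\big(1+2/|t-\zeta_i|\big).$$
The square root of each factor has expectation at most $1+6\kappa$. Hölder's inequality gives $\mathbb E|g(t)|^{-1/(2D)}\le(1+6\kappa)|g(t^0)|^{-1/(2D)}$. Now let $g$ have degree at most $D$ in each of $\ell$ independent such variables, and let $t^0\in\{0,1\}^\ell$. Iterating gives
$$\mathbb E|g(t)|^{-1/(2D)}\le(1+6\kappa)^\ell\,|g(t^0)|^{-1/(2D)}.\tag{EC.5}$$

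*Step 2.* A determinant of type (a) is a nonzero multiaffine integer polynomial in boundedly many variables. It takes a nonzero integer value at some zero-one point, so (EC.5) bounds its fractional moment by a constant.

A determinant of type (b) or (c) is a homogeneous polynomial $f(C)$ of bounded degree $D$ in the entries of $C_{HH}$. Condition on all coefficients except those of the $\ell\le d|H|$ edges whose head is in $H$. This fixes $\Delta=\det A_{H^cH^c}\ne0$. By Cramer's rule,
$$g=f(C)\,(\det A/\Delta)^D$$
is a polynomial of degree at most $D$ in each remaining coefficient.

Let $t^0$ assign one to the edges of the subgraph $H$ and zero to every other edge with head in $H$. At $t^0$ the matrix $A$ is block triangular and $H$ is acyclic. Hence $\det A=\Delta$, and $C_{HH}$ counts directed paths in $H$. The matrix in (b) is then unitriangular when the pairs $\{j,j\}$ are listed first, and the matrix in (c) is a permutation matrix. Thus $|g(t^0)|=1$.

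At the actual coefficients, $\det A/\Delta$ is the determinant of (EC.2), so its magnitude is at most $O(1)^{|H|}$. Since $|H|=O(\log n)$, inequality (EC.5) gives $\mathbb E|f(C)|^{-1/(2D)}\le n^{O(1)}$. Markov's inequality and a union bound finish the proof. □

**Lemma EC.5 (Overidentification).** *Condition on $(B,\Omega^0)$. Let $p$ be bounded, and let $\mathcal A$ be an affine space of dimension at most $p$. Suppose its points are lists of pairs $(w_i,w_i')$, $1\le i\le p+1$, of vectors supported on a fixed bounded set. For $0<\delta\le1$ and $\eta>0$, the probability that some point of $\mathcal A$ satisfies the following three conditions is at most $n^{O(1)}\delta/\eta$:*

(i) *its entries are at most a given bounded constant in magnitude;*

(ii) *the matrix $[\lambda_v(w_i)\lambda_v(w_i')]_{i,v}$ has a minor of order $p+1$ and magnitude at least $\eta$;*

(iii) *$|w_i^\top\Sigma w_i'|\le\delta$ for all $i$.*

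*Proof.* The set of points satisfying (i) and (ii) does not depend on $\omega$. A maximal $\delta$-separated subset of it has $O(\delta^{-p})$ points. If some point also satisfies (iii), then a point of this subset satisfies (iii) with $O(\delta)$ in place of $\delta$.

Fix a point of the subset, and condition on the $\omega_v$ outside the columns of its minor. By (EC.1), its $p+1$ covariances are an affine image of the remaining $\omega_v$, with determinant at least $\eta$ in magnitude. Their joint density is at most $n^{\kappa(p+1)}/\eta$. They are therefore all $O(\delta)$ with probability at most $n^{O(1)}\delta^{p+1}/\eta$. Sum over the subset. □

## EC.3. Proofs

**Proof of Proposition 1.** *(i)* Give each node its prescribed incoming and outgoing half-edges, and match the two kinds uniformly. With bounded degrees, the probability of no loops or repeated edges is bounded away from zero (Bender 1974). Conditional on that event the graph is uniform, so it suffices to work with the matching. We treat small and large sets separately.

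*Step 1.* For $s<t\le2s$, the probability that some $s$ nodes span at least $t$ edges is at most
$$\binom ns2^{ds}(ds/n)^t\le M^s(s/n)^{t-s},\qquad M=e\,2^dd^2.$$
Taking $t=s+1$ and summing over $s\le h\log n$ proves Assumption 1(ii) for small $h$.

Take instead $t=\lceil3s/2\rceil$ and sum over $s\le\alpha n$, where $\alpha=1/(4M^2)$. With probability $1-o(1)$, every nonempty $U$ with $|U|\le\alpha n$ spans fewer than $3|U|/2$ edges. At least $|U|/2$ edges then enter $U$, and at least $|U|/2$ leave it. This proves Assumption 1(iii) when either side has at most $\alpha n$ nodes. It also shows that adding all parents, or all children, multiplies the size of such a set by at least $1+1/(2d)$.

*Step 2.* Put $\beta=\alpha/(2d+1)$, and let $0<\gamma<\alpha/4$ be a small constant. Take two sets $Y,Y'$ of size $\lceil\gamma n\rceil$. Repeatedly add all parents to $Y$ and all children to $Y'$, stopping each process when its size exceeds $\alpha n$. On the event of Step 1, each process stops within $r=r(d,\gamma)$ rounds and adds at least $\beta n$ nodes in its last round.

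Call $(Y,Y')$ *bad* if both processes stop with last rounds this large, the final sets are disjoint, and no edge runs from the second final set to the first. Reveal only the edges used in the two processes. If the final sets are disjoint, the last rounds leave at least $\beta n$ unrevealed incoming half-edges in the first set and at least $\beta n$ unrevealed outgoing half-edges in the second. A given pair is thus bad with probability at most $(1-\beta/d)^{\beta n}$. For small $\gamma$, a union bound over $\binom n{\lceil\gamma n\rceil}^2$ pairs shows that with probability $1-o(1)$ none is bad.

Suppose $U$ and $U^c$ both have more than $\alpha n$ nodes and fewer than $hn$ edges enter $U$. At most $hn(d+1)^r$ nodes of $U$ can be reached from $U^c$ within $r+1$ steps. The same bound holds for the nodes of $U^c$ that reach $U$ within $r+1$ steps. For small $h$ we can choose $Y\subseteq U$ and $Y'\subseteq U^c$ avoiding these nodes. That pair is bad, a contradiction.

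*(ii)* Say that two nodes *conflict* if some family meets both of their families. Each node lies in at most $d+1$ families, so it conflicts with at most $(d+1)^4$ nodes. Under the degree bound, build $R$ greedily from $v$ within its in-degree class. Each choice excludes at most $\varphi n/(14d)+(d+1)^4$ nodes, so $13d_v$ choices are possible.

For random confounding, greedily find a linear number of conflict-free sets of size $13d_v$ in this class that contain $v$ and are otherwise disjoint. They are free of bidirected edges independently, each with probability at least $(1-q)^{85d^2}\ge n^{-0.85}$. All of them fail with probability at most $\exp(-n^{0.1})$. Take a union bound over $v$. □

**Proof of Proposition 2.** Assumption 1(iii) makes the directed graph on $V$ strongly connected. If the conditioning set contains no node of $V$, a directed path connects the two given nodes. Otherwise every node of $V$ is in the conditioning set or has a descendant in it, so every bidirected path is unblocked. If one endpoint is $z$, begin that path with an edge from $z$ into $V$. □

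**Proof of Proposition 3.** Condition on $(B,\Omega^0)$ such that $\Lambda<\infty$ and Lemma EC.1 holds. Write $\Pi$ for a quantity at most $\Lambda^{O(1)}$, which may change between occurrences. Let $\delta>0$ be smaller than a sufficiently high fixed power of $1/\Lambda$.

Fix $k$, the sets $T_i$, and the marked nodes, with $S=\bigcup_iT_i$ being $k$-clean. There are $n^{O(1)}$ such choices, so a union bound over them is absorbed into $\Pi$. Put
$$p=k(2k+2),\qquad\theta=\delta^{1/(4p+4)},\qquad\xi=\theta^{1/(6k+30)}.$$

We begin with an observation about the frames of Lemmas EC.2 and EC.3. The matrix of $u\mapsto\bar u$ consists of columns of $[-(A_{II}^{-1}A_{IJ})^\top\mid\mathrm{Id}]$. It has bounded size and entries. By Cramer's rule, each of its nonzero minors is, up to sign, one or a minor of $A$ divided by $\det A_{II}$. Its least nonzero singular value is therefore at least $1/\Pi$, and so
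$$\operatorname{dist}(u,L)\le\Pi\|\bar u\|.\tag{EC.6}$$

The rest of the proof has four steps. Step 1 shows that few remainders are independent. Step 2 deduces that most of the panel has few degrees of freedom. Step 3 shows that each member has many small loadings, and Step 4 identifies it. Steps 1–3 use the frame of $S$ from Lemma EC.2.

*Step 1.* Suppose that $2k+2$ members satisfy $\|\sum_is_i\bar u_i\|\ge\theta\max_i|s_i|$ for all real $s_i$. For weights $W_{ii'}$ on pairs of these members, consider the quadratic form
$$Q(\gamma)=\sum_{i<i'}W_{ii'}(\bar u_i^\top\gamma)(\bar u_{i'}^\top\gamma),\qquad\gamma\in\mathbb R^J.$$
It has a coefficient of magnitude at least $\theta^2\|W\|/\Pi$. By the bound on determinant (b), the same lower bound, with a new $\Pi$, holds for $|Q(C_{J,v})|$ at some $v=v_{jl}$. By (EC.3),
$$Q(C_{J,v})=\sum_{i<i'}W_{ii'}\lambda_v(u_i)\lambda_v(u_{i'}).$$

Choose any $p+1$ of the $\binom{2k+2}2=p+k+1$ pairs. Their matrix in Lemma EC.5, restricted to the columns $v_{jl}$, thus has full row rank and least singular value at least $\theta^2/\Pi$. By Cauchy–Binet it has a maximal minor of magnitude at least $\theta^{2p+2}/\Pi=\delta^{1/2}/\Pi$. The $2k+2$ members range over an affine space of dimension $p$. By Lemma EC.5, the probability that any $(k,\delta)$-panel contains such members is at most $\Pi\delta^{1/2}$. Exclude this event.

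*Step 2.* Take any $(k,\delta)$-panel on these sets. As long as $2k+2$ members remain, Step 1 gives a combination $g_i$ of remaining members with $\|\bar g_i\|<\theta$. Its coefficients lie in $[-1,1]$, and some member $u_i$ has coefficient one. Remove that member and repeat. The set $P$ of removed indices has size $13k-(2k+1)=11k-1$. In order of removal, the matrix $[g_i(t_{i'})]_{i,i'\in P}$ is unitriangular with entries in $[-1,1]$.

By (EC.6), there are $y_i\in L$ with $\|y_i-g_i\|\le\Pi\theta$. The matrix $[y_i(t_{i'})]_{i,i'\in P}$ therefore has a bounded inverse. In particular, the functionals $y\mapsto y(t_i)$, $i\in P$, are independent on $L$. By Lemma EC.1(i), the affine space
$$L_P=\{y\in L:\ y(t_i)=1\text{ for all }i\in P\}$$
has dimension at most $13(k+1)-(11k-1)=2k+14$.

Some combination $y$ of the $y_i$, with bounded coefficients, lies in $L_P$. Let $g$ be the same combination of the $g_i$. Then $\|y-g\|\le\Pi\theta$, and $g|_{T_i}=g(t_i)u_i$ because the supports are disjoint. Hence
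$$\big\|y|_{T_i}-u_i\big\|\le\Pi\theta\qquad(i\in P).\tag{EC.7}$$

*Step 3.* Consider any member, say $u_1$. Suppose that $|\lambda_v(u_1)|<\xi$ for at most $2k$ nodes $v\in S$. By (1) and (EC.7),
$$|u_1^\top\Sigma\,y|_{T_i}|\le\Pi\theta\qquad(i\in P\setminus\{1\}).$$
There are at least $11k-2$ vectors $y|_{T_i}$ here. They have disjoint supports and norm at least one. By (EC.2) with $H=S$, the matrix of their loadings on $S$ has full row rank, with singular values bounded below by a positive constant.

Delete the at most $2k$ columns where $|\lambda_v(u_1)|<\xi$. By interlacing, at least $9k-2$ singular values remain bounded below. Since $9k-2\ge3k+15$ for $k\ge3$, some remaining minor of order $3k+15$ is bounded below in magnitude. After multiplying each column $v$ by $\lambda_v(u_1)$, this minor has magnitude at least $\xi^{3k+15}/\Pi=\theta^{1/2}/\Pi$.

The pair $(u_1,y)$ lies in an affine space of dimension at most $k+(2k+14)=3k+14$. For a given $P$, that space does not depend on $\omega$. Apply Lemma EC.5 with tolerance $\Pi\theta$, for each of the boundedly many choices of the member, of $P$ with $\dim L_P\le2k+14$, and of the $3k+15$ rows. The supposed situation has probability at most $\Pi\theta^{1/2}$. Exclude this event too.

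*Step 4.* For each member $u_i$ there is now a set $Z$ of $2k+1$ nodes on which $|\lambda_v(u_i)|<\xi$. Take the frame of $T_i$ supplied by Lemma EC.3. Equation (EC.3) and the bound on determinant (c) give $\|\bar u_i\|\le\Pi\xi$ in this frame. By (EC.6), $u_i$ is within $\Pi\xi$ of a vector supported on $T_i$ with zero remainder. That vector is nonzero because $\|u_i\|=1$.

By Lemma EC.1(ii), the vector is $sa_v$ for some scalar $s$ and some $v$ with $F(v)=T_i$. The entry of $a_v$ at $v$ is one, and its other entries have magnitude at most $\rho<1$. Since $u_i(t_i)=\|u_i\|=1$, we conclude that $t_i=v$ and $\|u_i-a_v\|\le\Pi\xi$.

Thus, outside an event of conditional probability at most $\Pi\theta^{1/2}$, every clean $(k,\delta)$-panel has the correct families and has coefficient errors at most $\Pi\xi$. A $(k,0)$-panel is a $(k,\delta)$-panel for every $\delta$, so letting $\delta\to0$ proves (i). For (ii), Lemma EC.4 gives $\Lambda\le n^{K_0}$ except with probability $n^{-c-1}$. Take $\delta=n^{-K}$ with $K$ sufficiently large. □

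**Proof of Theorem 1.** Apply Proposition 3(ii) with $c+1$, taking $K\ge c+1$. The entries of $\hat\Sigma$ have variance $O(1/N)$. Chebyshev's inequality and a union bound give
$$\|\hat\Sigma-\Sigma\|\le\frac{\delta}{2(d+1)^2}$$
except with probability $O(n^{-c-1})$. This remains true if $\hat\Sigma$ is rounded to a suitable $O(K\log n)$ bits. On this event, each $(k,\delta/2)$-panel for $\hat\Sigma$ is a $(k,\delta)$-panel for $\Sigma$. Likewise, each $(k,0)$-panel for $\Sigma$ is a $(k,\delta/2)$-panel for $\hat\Sigma$.

Suppose inductively that the rounds before $k$ recorded exactly the families with $d_v<k$. Step 1.1 then lists exactly the clean choices. By Proposition 3, everything recorded in round $k$ is a true family with the correct marked node, and its coefficients are within $n^{-c-1}$ of the truth.

Conversely, let $d_v=k$ and take $R$ from Assumption 3. The rows $a_w$, $w\in R$, have disjoint supports and form a $(k,0)$-panel. Any smaller family $F(w')$ meets at most one of their supports $F(w)$. Assumption 1(ii) gives $|F(w)\cup F(w')|\ge d_w+d_{w'}$, so the intersection has at most two nodes. The panel is therefore clean, and $F(v)$ is recorded. This proves (i).

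Computing each solution to accuracy $n^{-c-1}$ gives $\|\hat A-A\|\le2n^{-c-1}$. The rows of $A$ and $\hat A$ have bounded support, and $\Omega=A\Sigma A^\top$. Hence $\|\hat\Omega-\Omega\|=O(n^{-c-1})$, which proves (ii) for large $n$.

Each round examines at most $n^{13d(d+1)}$ choices. Each choice requires a cleanliness check and one system of bounded size, which gives the running time. The exact statement follows from the same induction with Proposition 3(i). □

**Proof of Corollary 1.** We have $\psi_v=a_v^\top\operatorname{Cov}(x,z)$, and the entries of $\operatorname{Cov}(x,z)$ are bounded. Apply Theorem 1 with $c+1$. By Chebyshev's inequality, the same sample estimates all those entries within $n^{-c-1}$, except with probability $O(n^{-c-1})$. Since $a_v$ and $\hat a_v$ are supported on $F(v)$, the error in $\hat\psi_v$ is $O(n^{-c-1})$ for every $v$. □
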